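# Random Contractions and Rounding for Minimum-Cost Hedge Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hedge graph, the edges are partitioned into disjoint groups, called hedges, and each hedge fails as a unit. We study the problem of buying a cheapest set of edges that keeps all $n$ vertices connected after any $k-1$ hedge failures. We give a randomized algorithm with approximation ratio $O(\log n\cdot\log(2+k/\log n))$. Its running time is $(2+k/\log n)^{O(\log n)}$ times a polynomial in the input size. The best earlier ratio we know of is linear in $k$.

We then show that our ratio is optimal up to a constant factor throughout the range $2\le k\le n$, unless NP has randomized quasi-polynomial time algorithms. Under this assumption, the approximation threshold is $\Theta(\log n)$ for $2\le k=O(\log n)$, and rises to $\Theta(\log^2 n)$ for $n^{\Omega(1)}\le k\le n$. If the solution may fall short of the required connectivity by a fixed fraction $\epsilon\le 1/2$, we obtain ratio $O(\log n\cdot\log(1/\epsilon))$ in polynomial time. Our main tool is a sampling theorem that rounds a fractional hedge graph without losing any connectivity.

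## 1 Introduction

Links in a real network share conduits, equipment and power supplies, and so they fail in groups. Ghaffari, Karger, and Panigrahi [10] modeled this by partitioning the edges of a multigraph into *hedges*. A graph is *$k$-hedge-connected* if it remains connected after the removal of any $k-1$ hedges. They showed how to measure this robustness, giving an approximation scheme and a quasi-polynomial exact algorithm. They also proved a sampling theorem, in the hope that it would be as useful for hedges as its counterpart has been for ordinary graphs.

This paper is about building such a network. In the *minimum-cost hedge connectivity* problem, each edge of a $k$-hedge-connected graph has a cost, and we seek a cheapest spanning subgraph that is still $k$-hedge-connected. When every hedge is a single edge, this is the $k$-edge-connected spanning subgraph problem, which has a 2-approximation for all $k$ [14].

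For general hedges, the best guarantee we know of comes from listing all failure scenarios and applying the bulk-robust algorithm of Adjiashvili, Stiller, and Zenklusen [1]. With $m$ hedges, this gives ratio $O(\log n+k\log m)$ in time $m^{O(k)}$ times a polynomial. Must the ratio grow linearly with the number of failures to be tolerated?

We show that it need not, and we identify the correct growth. With logarithms to base 2, let

$$\Lambda(n,k)=\log n\cdot\log\left(2+\frac{k}{\log n}\right).$$

Our first result is a randomized $O(\Lambda(n,k))$-approximation algorithm that runs in $2^{O(\Lambda(n,k))}$ time, up to a polynomial factor (Theorem 3.1). This is polynomial for $k=O(\log n)$ and quasi-polynomial in general. The solution meets the requirement $k$ exactly. Superpolynomial time is unavoidable for any finite ratio under the randomized Exponential Time Hypothesis, because such an algorithm can test hedge connectivity [12].

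Our second result is a matching lower bound (Theorem 4.1). Let $k=k(n)$ be any efficiently computable function with $2\le k\le n$. Unless NP has randomized quasi-polynomial time algorithms, no such algorithm achieves ratio $c\,\Lambda(n,k)$, where $c>0$ is an absolute constant. This holds even when the task is to raise the hedge connectivity of a given graph by one.

Polynomial time becomes possible for all $k$ if we allow a little slack. For $0<\epsilon\le1/2$, we find a $(1-\epsilon)k$-hedge-connected subgraph in $n^{O(\log(1/\epsilon))}$ time, up to a polynomial factor. Its cost is $O(\log n\cdot\log(1/\epsilon))$ times the optimum for requirement $k$ (Theorem 3.2). Both algorithms allow weighted hedges. They also allow the items for sale to be arbitrary parts of single hedges, such as hyperedges or entire hedges.

The algorithms round a linear program by independent sampling. For ordinary graphs, such rounding is analyzed by a union bound over cuts [13]. Hedge graphs have too many near-minimum cuts for this. The cut representatives of [10] reduce the count, but a representative differs from its cut in some hedges, so connectivity is lost. Moreover, in our setting the shape of each hedge is itself random, and the failures are chosen after the sample is known.

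We avoid counting cuts. Instead, we run a random contraction process that reads the sample a little at a time and guesses which hedges are safe to contract. For any fixed guesses, the process is very unlikely to exhaust the sample. On the other hand, if some small set of hedges disconnects the sample, then the guesses are consistent with that set with probability $2^{-O(\Lambda)}$. In that event the process must exhaust the sample or meet a violated constraint. Comparing the two probabilities proves the sampling theorem. The same process also serves as the separation oracle for the linear program.

The lower bound comes from a hedge graph of polynomial size whose minimum hedge-cuts are indexed by strings of $\Theta(\Lambda)$ bits. Its vertices keep track of partial sums of the string. As a result, we can arrange that a candidate edge crosses a cut exactly when a prescribed parity of the string is odd. This embeds a hard set cover instance with $2^{\Theta(\Lambda)}$ elements.

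Two restrictions apply throughout. First, hedges are disjoint. Overlapping hedges cannot be made disjoint by subdividing edges, as Xu and Faragó [18] observed. Second, all vertices must remain connected. For a requirement between just two terminals, even testing feasibility is coNP-hard [19].

**1.1 Related Work.** Hedges appear in the networking literature as shared risk link groups; see Coudert et al. [7]. After [10], Jaffke et al. [12] showed that hedge connectivity has no polynomial-time algorithm under the Exponential Time Hypothesis. Fomin et al. [9] gave a randomized algorithm whose running time is $\binom{k+O(\log n)}{k}$ times a polynomial. Chandrasekaran et al. [5] developed a polymatroid view of hedge graphs and revisited the sampling theorem of [10]. These papers concern a given hedge graph rather than the cost of building one.

On the design side, the bulk-robust model [1] takes an explicit list of failure scenarios. For spanning subgraphs, its ratio is logarithmic in $n$ and in the length of the list. Chekuri and Jain [6] handle general terminal pairs, with ratios that depend polynomially on the number of edges in a scenario. Petruschka, Sapir, and Tzalik [16] construct spanners that tolerate hedge failures. Their bounds control the number of edges and do not compare costs with an optimum.

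We use several earlier ideas. The distinction between large and small hedges, and our approximate selection rule, come from [10]. Our exact selection rule and the independent sampling of small hedges follow [9]. Our constraints are a form of the knapsack-cover inequalities of Carr et al. [3]. Chakrabarty et al. [4] combined those inequalities with partial separation and sampling to obtain an $O(\log n)$-approximation for capacitated global connectivity.

In the lower bound, we follow [12] in forcing a minimum cut to spare one hedge from each of several groups. Their product construction loses $\log\log n$ factors, which our partial-sum construction avoids. The passage from label cover to set cover follows Lund and Yannakakis [15].

**Roadmap.** Section 2 describes the contraction process and proves the sampling theorem. Section 3 derives the approximation algorithms. Section 4 proves the lower bound.

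## 2 Random Contraction for Fractional Hedge Graphs

We work in the following general setting. There are $n\ge2$ vertices, $m$ hedges, and a set $E$ of *links*. A link $e$ is a set of edges that is bought as a whole. It belongs to exactly one hedge and has a nonnegative integer cost $c_e$. Each hedge $h$ has a positive integer weight $w_h$, and the requirement $k$ is a positive integer. The problem in the introduction has single-edge links and unit weights.

For $H\subseteq E$ and a set $F$ of hedges, $H-F$ is the graph on $V$ formed by the links of $H$ whose hedges are not in $F$. For real $k'>0$, we call $H$ *$k'$-hedge-connected* if $H-F$ is connected whenever $w(F)<k'$. We assume that $E$ is $k$-hedge-connected, and write OPT for the least cost of a $k$-hedge-connected subset. Let $\kappa=\min\{k,m\}$. Any set of hedges of weight less than $k$ has at most $\kappa$ members.

A link *touches* a vertex set $U$ if one of its edges has exactly one endpoint in $U$. Fix $x\in[0,1]^E$. For a set $P$ of hedges, let $x_P(U)$ be the sum of $x_e$ over the links that belong to hedges in $P$ and touch $U$. For a partition $\Pi$ of $V$, define

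$$\mu_P(U)=\min\{1,x_P(U)\},\qquad \mu_P(\Pi)=\frac1{|\Pi|}\sum_{U\in\Pi}\mu_P(U).$$

We write $x_h$ and $\mu_h$ when $P=\{h\}$.

Our relaxation has a constraint for each $\emptyset\ne U\subsetneq V$ and each set $D$ of hedges with $r=k-w(D)>0$:

$$\sum_{h\notin D}\min\{w_h,r\}\cdot\mu_h(U)\ \ge\ r. \tag{2.1}$$

The indicator vector of a $k$-hedge-connected set $H$ satisfies (2.1). Indeed, the hedges outside $D$ that have a link of $H$ touching $U$ have total weight at least $r$. This remains true when each weight is truncated at $r$.

A *round* is a random set that contains each link $e$ independently with probability $x_e$. Our goal is to show that the union of $O(\Lambda(n,\kappa))$ independent rounds is $k$-hedge-connected.

**2.1 The Algorithm.** The process in Figure 1 maintains a partition $\Pi$ of the vertices and a set $D$ of discarded hedges. In each stage, it picks a set $P$ of hedges that it guesses will not fail, and contracts sampled links of those hedges. Contracting a link merges the parts joined by its edges.

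> **The Contraction Process**
>
> **Input:** A vector $x\in[0,1]^E$ and rounds $R_1,\dots,R_L$.
>
> Let $\Pi$ be the partition into singletons and let $D=\emptyset$. While $|\Pi|\ge2$, perform the following *stage*.
>
> 1. Let $\mathcal B$ be the set of hedges $h\notin D$ with $\mu_h(\Pi)\ge1/2$. Call these hedges *large*. Apply a *selection rule*, which moves some members of $\mathcal B$ into $D$ and, if any remain, nominates one of them. If $w(D)\ge k$, **abort**.
> 2. If a hedge $h$ was nominated, set $P=\{h\}$. Otherwise, let $r=k-w(D)$ and do the following.
>    - (a) If (2.1) fails for $D$ and some $U\in\Pi$, **report** this constraint and stop.
>    - (b) Put each $h\notin D$ into $P$ independently with probability $p_h=\min\{w_h,r\}/(2r)$.
>    - (c) If $\mu_P(\Pi)<1/8$, **abort**.
> 3. Read unused rounds in order until finding one whose links from hedges in $P$ touch at least $|\Pi|/32$ parts. Contract these links. If the rounds run out first, **stall**.
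>
> If one part remains, **finish**.

*Figure 1: The contraction process. It ends by finishing, aborting, reporting, or stalling.*

In step 3, every touched part is merged with another part. A completed stage therefore multiplies the number of parts by at most $63/64$, and at most

$$T=\lceil 64\ln n\rceil$$

stages are ever started.

We use two selection rules. Each comes with a target connectivity $k'$ and a number $\gamma$, which will bound from below the probability of guessing correctly.

**The exact rule.** Before the first stage, choose $(j_1,\dots,j_T)$ uniformly among the $\binom{\kappa+T}{T}$ sequences of nonnegative integers with sum at most $\kappa$. In stage $i$, list $\mathcal B$ in a fixed order. Move its first $j_i$ members into $D$, or all of them if there are fewer. Nominate the next member if there is one. For this rule, set

$$k'=k,\qquad \gamma=32^{-T}\binom{\kappa+T}{T}^{-1}.$$

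**The approximate rule.** Fix $0<\epsilon\le1/2$. If $\mathcal B\neq\emptyset$, toss a fair coin. On heads, nominate a member of $\mathcal B$ with probability proportional to its weight. On tails, move all of $\mathcal B$ into $D$. For this rule, set

$$k'=(1-\epsilon)k,\qquad \gamma=(\epsilon/64)^T.$$

All random choices made by the process are independent of the rounds. We call these choices its *coins*.

**2.2 The Analysis.** We first fix the coins and show that random rounds rarely cause a stall. We then fix rounds whose union is not $k'$-hedge-connected, and show that random coins cause a stall or a report with probability at least $\gamma$. We will twice use the fact that a random variable $Z\in[0,1]$ satisfies

$$\Pr[Z\ge a]\ge \mathbb E[Z]-a\qquad(a\ge0). \tag{2.2}$$

**Stalling.** The first bound does not require $x$ to be feasible.

**Lemma 2.1.** *For any $x$ and any fixed coins, the probability over the rounds that the process stalls is at most $2^Te^{-L/64}$.*

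*Proof.* Whenever step 3 is reached, $\mu_P(\Pi)\ge1/8$. The pair $(P,\Pi)$ depends only on the coins and the rounds already read. In the next round, the links from hedges in $P$ touch a given part $U$ with probability at least

$$1-e^{-x_P(U)}\ge\mu_P(U)/2.$$

The expected fraction of parts touched is thus at least $1/16$. By (2.2), the round completes the stage with conditional probability at least $1/32$.

Let $s_j$ be the number of stages completed by the first $j$ rounds. Given the past, reading one more round multiplies $2^{-s_j}$ by at most $63/64$ in expectation. Hence $2^{-s_j}(64/63)^j$, frozen when the process ends, is a nonnegative supermartingale with initial value 1.

At a stall, $j=L$ and $s_L<T$, so its value is at least $2^{-T}e^{L/64}$. Markov's inequality gives the lemma. $\square$

**Guessing.** The next lemma handles a stage with no nominee. Since no remaining hedge is large, the failing hedges cannot account for much of the fractional degree of an average part.

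**Lemma 2.2.** *Suppose the process reaches step 2(b), and let $F$ be any set of hedges with $w(D\cup F)<k$. With probability at least $1/32$, the set $P$ is disjoint from $F$ and satisfies $\mu_P(\Pi)\ge1/8$.*

*Proof.* Since $w(F\setminus D)<r$, we have

$$\sum_{h\in F\setminus D}p_h<1/2. \tag{2.3}$$

Thus $P\cap F=\emptyset$ with probability at least $1/2$. Condition on this event. The hedges outside $D\cup F$ are still chosen independently with probabilities $p_h$.

For $U\in\Pi$, let $b_U=\sum_{h\in F\setminus D}p_h\mu_h(U)$. By (2.3), $b_U<1/2$. Step 2(a) has checked (2.1) for $U$ and $D$. Dividing that constraint by $2r$ gives

$$\sum_{h\notin D\cup F}p_h\mu_h(U)\ \ge\ \tfrac12-b_U.$$

Also, $\mu_P(U)\ge1-\prod_{h\in P}(1-\mu_h(U))$. Therefore

$$\mathbb E[\mu_P(U)]\ \ge\ 1-\prod_{h\notin D\cup F}\bigl(1-p_h\mu_h(U)\bigr)\ \ge\ 1-e^{-(1/2-b_U)}\ \ge\ \tfrac34\left(\tfrac12-b_U\right),$$

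where the last step uses $1-e^{-z}\ge3z/4$ for $0\le z\le1/2$.

No hedge outside $D$ is large. By (2.3), the average of $b_U$ over the parts is

$$\sum_{h\in F\setminus D}p_h\mu_h(\Pi)\le1/4.$$

It follows that $\mathbb E[\mu_P(\Pi)]\ge3/16$. By (2.2), $\mu_P(\Pi)\ge1/8$ with conditional probability at least $1/16$. $\square$

**Lemma 2.3.** *Fix rounds $R_1,\dots,R_L$ whose union $H$ is not $k'$-hedge-connected. Under either rule, the probability over the coins that the process stalls or reports is at least $\gamma$.*

*Proof.* Fix $F$ such that $w(F)<k'$ and $H-F$ is disconnected. Call a stage *safe* if it does not abort and the set $P$, if one is chosen, is disjoint from $F$.

If all stages are safe, only links of $H-F$ are contracted, so the process cannot finish. It must then stall or report. It therefore suffices to show that all stages are safe with probability at least $\gamma$.

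*The exact rule.* Consider an ideal process that knows $F$. In stage $i$, it replaces $j_i$ by the length $j_i^*$ of the longest prefix of $\mathcal B$ contained in $F$. This process maintains $D\subseteq F$, so it never aborts in step 1. Any hedge it nominates lies outside $F$.

By Lemma 2.2, each stage of the ideal process is safe with conditional probability at least $1/32$. All its stages are therefore safe with probability at least $32^{-T}$.

Pad the sequence $(j_i^*)$ with zeros to length $T$. Its sum is at most $|F|\le\kappa$. With the rounds and $F$ fixed, it is a function of the coins used in step 2(b). Run the real process with those same coins. Its sequence $(j_i)$ is independent of them, so it equals $(j_i^*)$ with conditional probability $\binom{\kappa+T}{T}^{-1}$. In that event the two processes coincide, which proves the bound.

*The approximate rule.* We require each stage to be safe and to preserve the invariant $w(D\setminus F)\le\epsilon\, w(D)$. The invariant implies

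$$w(D\cup F)\ \le\ w(F)+\frac{\epsilon}{1-\epsilon}\,w(D\cap F)\ \le\ \frac{w(F)}{1-\epsilon}\ <\ k.$$

So while it holds, step 1 does not abort and Lemma 2.2 applies. There are three cases.

1. If $\mathcal B=\emptyset$, the stage is safe with probability at least $1/32$.
2. If $\mathcal B\ne\emptyset$ and $w(\mathcal B\setminus F)\ge\epsilon\, w(\mathcal B)$, then a hedge outside $F$ is nominated with probability at least $\epsilon/2$. The set $D$ does not change.
3. Otherwise, moving all of $\mathcal B$ into $D$ preserves the invariant. With probability at least $\frac12\cdot\frac1{32}$, this move is made and the stage is safe.

In every case, the conditional probability is at least $\epsilon/64$. There are at most $T$ stages, so the bound follows. $\square$

We now combine the two estimates. Let $\rho(x)$ be the probability, over both rounds and coins, that the process reports a constraint.

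**Theorem 2.1.** *Use either selection rule, with its values of $k'$ and $\gamma$. Let $x\in[0,1]^E$, let $0<\eta<1$, and let*

$$L\ \ge\ 64\left(T+\ln\frac1{\eta\gamma}\right).$$

*The union $H$ of $L$ independent rounds satisfies*

$$\Pr[H\text{ is not }k'\text{-hedge-connected}]\ \le\ \eta+\frac{\rho(x)}{\gamma}.$$

*In particular, if $x$ satisfies all constraints (2.1), this probability is at most $\eta$.*

*Proof.* By Lemmas 2.3 and 2.1,

$$\gamma\cdot\Pr[H\text{ is not }k'\text{-hedge-connected}]\ \le\ \Pr[\text{stall}]+\rho(x)\ \le\ 2^Te^{-L/64}+\rho(x).$$

The choice of $L$ makes the first term at most $\eta\gamma$. If $x$ satisfies all constraints, then $\rho(x)=0$. $\square$

Since $\binom{\kappa+T}{T}\le(e(1+\kappa/T))^T$, we have

$$\log\frac1\gamma=\begin{cases}O(\Lambda(n,\kappa))&\text{for the exact rule,}\\ O(\log n\cdot\log(1/\epsilon))&\text{for the approximate rule.}\end{cases} \tag{2.4}$$

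For inverse polynomial $\eta$, the number of rounds needed is $O(\log(1/\gamma))$.

## 3 A Randomized Algorithm for Minimum-Cost Hedge Connectivity

We do not need to solve the relaxation exactly. By Theorem 2.1, it is enough to find a cheap vector $x$ for which the process seldom reports a violation. We find one with the ellipsoid method.

**3.1 The Algorithm.** Fix a selection rule. Set $\eta=1/(8n^2)$, and let $L$ be the least integer allowed by Theorem 2.1. For an integer budget $\beta$, let $K_\beta$ be the set of $x\in[0,1]^E$ that satisfy $c\cdot x\le\beta$ and all constraints (2.1).

For fixed $U$ and $D$, constraint (2.1) is equivalent to the linear inequalities

$$\sum_{h\in A}\min\{w_h,r\}+\sum_{h\notin D\cup A}\min\{w_h,r\}\,x_h(U)\ \ge\ r, \tag{3.1}$$

where $A$ ranges over sets of hedges disjoint from $D$. These inequalities have polynomial encoding length. If $x$ violates (2.1), then it violates (3.1) for $A=\{h\notin D:x_h(U)\ge1\}$.

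Given $x$, our oracle first checks the box and budget constraints, and returns a violated one if there is one. Otherwise, it runs the contraction process independently

$$\left\lceil\frac{\ln(4nQ)}{\eta\gamma}\right\rceil$$

times, with fresh rounds each time. Here $Q$ is a polynomial upper bound on the total number of oracle calls below. If a run reports a constraint, the oracle returns the corresponding inequality (3.1). Otherwise, it *accepts* $x$.

The ellipsoid method finds a point of a rational polytope, or proves it empty, with polynomially many calls to a separation oracle, provided the defining inequalities have polynomial encoding length [11, Chapter 6]. We run it on $K_\beta$ and stop at the first accepted point. Until then, every answer of the oracle is a valid separating inequality. Points of $K_\beta$ are always accepted. Each run therefore produces either an accepted point of cost at most $\beta$, or a correct proof that $K_\beta$ is empty.

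Perform a binary search over the integers $0\le\beta\le c(E)$, decreasing $\beta$ after an acceptance and increasing it after a proof of emptiness. Let $x$ be the accepted point with the smallest budget. Draw $n$ independent sets, each the union of $L$ rounds for $x$, and return the cheapest.

**3.2 The Analysis.** The polytope $K_\beta$ is nonempty for every $\beta\ge\mathrm{OPT}$. The search ends at a budget $\beta$ such that either $\beta=0$ or $K_{\beta-1}$ is empty. Hence $c\cdot x\le\mathrm{OPT}$.

**Lemma 3.1.** *With probability at least $1-1/n$, the returned set is $k'$-hedge-connected and costs at most $4L\cdot\mathrm{OPT}$.*

*Proof.* At any oracle call, a point with $\rho(x)>\eta\gamma$ is accepted with probability at most $1/(4nQ)$. Except with probability $1/(4n)$, the final point therefore has $\rho(x)\le\eta\gamma$.

For such a point, Theorem 2.1 shows that each of the $n$ final sets fails to be $k'$-hedge-connected with probability at most $2\eta$. The probability that any of them fails is at most $2n\eta=1/(4n)$.

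Each set has expected cost at most $L\cdot\mathrm{OPT}$. By Markov's inequality and independence, all $n$ of them cost more than $4L\cdot\mathrm{OPT}$ with probability at most $4^{-n}\le1/(2n)$. Adding the three error probabilities proves the lemma. $\square$

A run of the contraction process takes polynomial time. The total running time is thus $1/\gamma$ times a polynomial. Substituting (2.4) gives our two algorithmic results. Both hold in the general setting of Section 2.

**Theorem 3.1.** *Given a feasible instance with $n$ vertices, $m$ hedges and requirement $k$, let $\kappa=\min\{k,m\}$. There is a randomized algorithm that, with probability at least $1-1/n$, returns a $k$-hedge-connected set of cost $O(\Lambda(n,\kappa))\cdot\mathrm{OPT}$. Its running time is $2^{O(\Lambda(n,\kappa))}$ times a polynomial in the input size.*

**Theorem 3.2.** *Given a feasible instance and a rational $0<\epsilon\le1/2$, there is a randomized algorithm that, with probability at least $1-1/n$, returns a $(1-\epsilon)k$-hedge-connected set of cost $O(\log n\cdot\log(1/\epsilon))\cdot\mathrm{OPT}$. Here OPT is the optimum for requirement $k$. Its running time is $n^{O(\log(1/\epsilon))}$ times a polynomial in the input size.*

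To see why Theorem 3.1 is not polynomial for all $k$, take any unweighted hedge graph and give its edges cost zero. Add $k$ new hedges, each a spanning tree of unit-cost edges. The resulting instance is feasible, and its optimum is zero exactly when the original graph is $k$-hedge-connected. Any finite approximation ratio therefore decides hedge connectivity. By the reduction of [12], this cannot be done in randomized polynomial time under the randomized Exponential Time Hypothesis.

## 4 Hardness of Approximation

We now show that the ratio in Theorem 3.1 is optimal. All instances in this section have unit weights and single-edge links.

We reduce from a succinct form of set cover, which we call *affine cover*. An instance has a dimension $B\ge0$, a set $J$ of at least two *blocks*, a nonempty index set $Z$, and an affine function

$$\phi_{z,j}:\mathbb F_2^B\to\mathbb F_2$$

for every $z\in Z$ and $j\in J$. The elements are the pairs $(j,y)\in J\times\mathbb F_2^B$. An index $z$ *covers* $(j,y)$ if $\phi_{z,j}(y)=1$. The goal is to cover all elements with as few indices as possible. For $B=0$, this is ordinary set cover.

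**4.1 The Gadget.** Let $B=db$ for integers $d\ge0$ and $b\ge1$. Put $q=2^b$ and $M=d(q-1)$. We identify $\mathbb F_2^b$ with the integers $0,\dots,q-1$, and view $y\in\mathbb F_2^B$ as a string of digits $y_1,\dots,y_d$.

There is a *digit hedge* $(i,a)$ for each position $i\in[d]$ and digit $a$. Sparing the hedges $(1,y_1),\dots,(d,y_d)$ and removing the other $M$ will represent the string $y$.

**Lemma 4.1.** *For every affine $\phi:\mathbb F_2^B\to\mathbb F_2$, one can construct a graph $\Gamma(\phi)$ with $O(2^d(M+1))$ vertices whose edges belong to the digit hedges. It has vertices $s\ne t$ and an output vertex $o$, possibly equal to $s$ or $t$, with the following properties.*

*(a) Any two hedges $(i,a)$ and $(i,a')$ with $a\ne a'$ together connect all of $\Gamma(\phi)$.*

*(b) For every $y$, the hedges $(1,y_1),\dots,(d,y_d)$ form exactly two components, one containing $s$ and the other $t$. The vertex $o$ is with $s$ if and only if $\phi(y)=1$.*

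*Proof.* Write $\phi(y)=\phi_0+\sum_i\phi_i(y_i)$ over $\mathbb F_2$. Start with an infinite graph on the triples $(I,\sigma,\tau)$, where $I\subseteq[d]$, $\sigma\in\mathbb Z$ and $\tau\in\mathbb F_2$. For every triple with $i\in I$, the hedge $(i,a)$ contains an edge between

$$(I,\sigma,\tau)\quad\text{and}\quad(I\setminus\{i\},\ \sigma+a,\ \tau+\phi_i(a)).$$

Make the following identifications.

- Merge the triples $(\emptyset,\sigma,1)$ with $0\le\sigma\le M$ into $s$.
- Merge all other triples with $I=\emptyset$, and all triples with $|\sigma|>M$, into $t$.

Discard loops. The resulting finite graph is $\Gamma(\phi)$, and $o$ is the image of $([d],0,\phi_0)$. A walk in the infinite graph maps to a walk in $\Gamma(\phi)$.

For (a), every triple either has $i\in I$ or is joined by $(i,a)$ to a triple that does. From such a triple, follow $(i,a)$ and then $(i,a')$. This returns to the same set $I$ and changes $\sigma$ by $a-a'\ne0$. Repeating these two steps eventually gives $|\sigma|>M$, and so reaches $t$.

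For (b), define the *value* of a triple to be

$$\Bigl(\sigma+\sum_{i\in I}y_i,\ \ \tau+\sum_{i\in I}\phi_i(y_i)\Bigr)\in\mathbb Z\times\mathbb F_2.$$

Call the triple *accepting* if its value lies in $\{0,\dots,M\}\times\{1\}$. Edges of the hedges $(i,y_i)$ preserve the value.

Every triple merged into $s$ is accepting. No triple merged into $t$ is accepting: this is immediate when $I=\emptyset$, and for $|\sigma|>M$ it follows from $0\le\sum_{i\in I}y_i\le M$. Hence these hedges do not connect $s$ to $t$.

By removing the members of $I$ one at a time, these hedges join each triple to the triple with $I=\emptyset$ and the same value. So accepting triples are joined to $s$, and all others to $t$. Finally, $([d],0,\phi_0)$ has value $(\sum_i y_i,\phi(y))$, which is accepting exactly when $\phi(y)=1$. $\square$

For $d\geq1$, the gadget alone has hedge connectivity $M$ and $q^d$ minimum hedge-cuts. Taking $q=2^d$ gives $n^{\Omega(\log n)}$ minimum hedge-cuts with $M\le n$. This matches the upper bound of [10] up to the constant in the exponent.

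**4.2 The Reduction.** Take an affine cover instance of dimension $B=db$ and any requirement $k\ge2M+2$. Set $W=k-1-M$, so that $W>M$. Build the following graph.

1. For each $z\in Z$ and $j\in J$, take a copy of $\Gamma(\phi_{z,j})$ with output vertex $o_{z,j}$. All copies share the vertex $t$ and the digit hedges. Copies with the same $j$ also share their vertex $s$, which we call $s_j$. We refer to the union of these copies as block $j$.
2. For each $j$, create a *selector* $g_j$. It contains an edge from $t$ to every other vertex of block $j$.
3. For each $z$, create a vertex $v_z$. For each $j$, join $v_z$ to $o_{z,j}$ by a new path with $|J|-1$ edges. The path has exactly one edge in $g_{j'}$ for each $j'\ne j$.
4. Replace each selector by $W$ parallel copies, each of which is a separate hedge.
5. For each $z$, add an edge $e_z$ between $v_z$ and $t$, forming a hedge of its own.

The edges $e_z$ cost 1. All other edges are free. The number of vertices is

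$$O\bigl(|Z|\,|J|\,(|J|+2^d(M+1))\bigr). \tag{4.1}$$

**Lemma 4.2.** *For $Z'\subseteq Z$, the free edges together with $\{e_z:z\in Z'\}$ are $k$-hedge-connected if and only if $Z'$ covers every element. The free edges alone are $(k-1)$-hedge-connected.*

*Proof.* Remove a set $F$ of at most $k-1=W+M$ hedges. Call block $j$ *open* if all $W$ copies of $g_j$ are removed. Since $W>M$, at most one block is open.

If no block is open, all gadget vertices are joined to $t$ and all paths are intact. The free edges then connect the graph.

Suppose block $j$ is open. The other blocks are still joined to $t$. For each $z$, the path from $v_z$ to $o_{z,j}$ is intact. For $j'\ne j$, the path from $v_z$ to $o_{z,j'}$ is broken in exactly one place. Its first piece is attached to $v_z$, and its second piece is attached to $t$ through block $j'$. Thus every vertex is connected to block $j$, and nothing outside block $j$ creates a new connection between two of its vertices.

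At most $M=dq-d$ further hedges have been removed, so at least $d$ digit hedges survive. If two survivors have the same position, Lemma 4.1(a) shows that the free edges connect the graph.

Otherwise, exactly one digit hedge survives at each position, and the survivors spell a string $y$. In this case $F$ consists precisely of the copies of $g_j$ and the other $M$ digit hedges. In particular, $|F|=k-1$ and no edge $e_z$ has been removed. By Lemma 4.1(b), the surviving free edges form exactly two components, those of $s_j$ and $t$. The vertex $v_z$ is with $s_j$ exactly when $\phi_{z,j}(y)=1$. The chosen edges $e_z$ therefore connect the graph exactly when $Z'$ covers $(j,y)$.

Every pair $(j,y)$ arises from such a set $F$, and these are the only sets of at most $k-1$ hedges that disconnect the free edges. Both claims follow. $\square$

The two instances consequently have the same optimum. We may pad the graph to any larger number of vertices by attaching each new vertex to $t$ with $k$ free edges in distinct new hedges.

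**4.3 The Gap.** A *label cover* instance consists of a bipartite graph with sides $X$ and $Y$, label sets $\Sigma_X$ and $\Sigma_Y$, and a map $\pi_e:\Sigma_X\to\Sigma_Y$ for each edge. An edge $e=(u,v)$, with $u\in X$, is satisfied if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by a labeling.

We use the following consequence of the PCP theorem [2] and parallel repetition [17]. Feige [8] gives it for biregular graphs, and duplicating the vertices on each side makes the two degrees equal without changing the value.

**Fact 4.1.** *There is a constant $c_0>0$ with the following property. For every integer $\ell\ge1$, a 3SAT formula of size $N$ can be transformed in time $N^{O(\ell)}$ into a label cover instance on a regular graph. Its value is 1 if the formula is satisfiable, and at most $2^{-c_0\ell}$ otherwise.*

**Lemma 4.3.** *Given $B\ge2$ and a regular label cover instance with $\nu$ vertices, one can construct a feasible affine cover instance of dimension $B$, in randomized time polynomial in $B$ and the size of the instance, such that:*

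*(a) if the value is 1, there is a cover of size $\nu$;*

*(b) if the value is less than $3/(4B^2)$, then with probability at least $15/16$, every cover has size greater than $\nu B/8$.*

*Proof.* Choose $\lceil B\log(|\Sigma_Y|+1)\rceil+4$ independent, uniformly random maps $\alpha:\Sigma_Y\to\mathbb F_2^B$.

A fixed set of at most $B-1$ labels is mapped to linearly dependent vectors by one random map with probability less than $2^{B-1}/2^B=1/2$. There are at most $(|\Sigma_Y|+1)^B$ such sets. So with probability at least $15/16$, each such set is mapped to linearly independent vectors by at least one of the chosen maps.

The blocks are the pairs $j=(e,\alpha)$ consisting of an edge and a chosen map. The indices are the pairs consisting of a vertex and one of its labels. For $e=(u,v)$, define

$$\phi_{(u,a),j}(y)=\langle\alpha(\pi_e(a)),y\rangle,\qquad \phi_{(v,a),j}(y)=1+\langle\alpha(a),y\rangle.$$

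For indices at all other vertices, let $\phi_{z,j}=0$.

The indices $(u,a)$ and $(v,\pi_e(a))$ give complementary functions, so together they cover every block belonging to $e$. This proves feasibility and (a).

For (b), assume that the maps have the independence property above, and suppose there is a cover of size at most $\nu B/8$. Let $A_u$ be the set of labels chosen at vertex $u$. By regularity, the average of $|A_u|+|A_v|$ over the edges is at most $B/4$. Hence at least $3/4$ of the edges have $|A_u|+|A_v|\le B-1$.

Consider such an edge $e$, and suppose that $\pi_e(A_u)$ and $A_v$ are disjoint. Some chosen map $\alpha$ sends their union to linearly independent vectors. We can then find $y$ such that $\langle\alpha(a),y\rangle$ is 0 for all $a\in\pi_e(A_u)$ and 1 for all $a\in A_v$. The element $((e,\alpha),y)$ is uncovered, a contradiction.

Thus $\pi_e(A_u)$ meets $A_v$ on each of these edges. Give every vertex a uniformly random label from its set, or an arbitrary label if its set is empty. Each of these edges is satisfied with probability at least $1/B^2$. The value is therefore at least $3/(4B^2)$, contrary to the assumption. $\square$

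It remains to choose the parameters.

**Theorem 4.1.** *There is an absolute constant $c>0$ for which the following holds. Let $k(n)$ be any integer function, computable in time polynomial in $n$, with $2\le k(n)\le n$. Unless every problem in NP has a bounded-error randomized quasi-polynomial time algorithm, no such algorithm approximates minimum-cost hedge connectivity within $c\,\Lambda(n,k(n))$ on $n$-vertex instances with requirement $k(n)$.*

*This holds even with unit weights, single-edge links and costs in $\{0,1\}$, and even if the free edges are already $(k(n)-1)$-hedge-connected.*

*Proof.* Given a 3SAT formula of sufficiently large size $N$, set

$$n=2^{\lceil\log N\rceil^2},\qquad k=k(n),\qquad d_0=\lfloor(\log n)/4\rfloor.$$

Choose the dimension $B$ as follows.

- If $k\ge4d_0$, let $b=\lfloor\log\min\{k/(2d_0),\,n^{1/4}\}\rfloor\ge1$ and $B=d_0b$.
- If $k<4d_0$, let $B=d_0$.

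In both cases, $B=\Theta(\Lambda(n,k))$ with absolute constants, and $B\le\log^2n$.

Apply Fact 4.1 with $\ell=O(\log\log n)$ large enough that $2^{-c_0\ell}<3/(4B^2)$. The label cover instance has size $2^{O(\log N\log\log N)}=n^{o(1)}$. Lemma 4.3 then gives an affine cover instance with $|J|,|Z|=n^{o(1)}$.

If $k\ge4d_0$, apply Section 4.2 with $d=d_0$ and $q=2^b$. This is allowed because $2M+2\le2dq\le k$. Since $2^d\le n^{1/4}$ and $q\le n^{1/4}$, equation (4.1) gives at most $n^{1/2+o(1)}$ vertices.

If $k<4d_0$, first make every element into a block of its own. This gives an equivalent instance of dimension zero with at most $n^{1/4+o(1)}$ blocks. Apply Section 4.2 with $d=M=0$, which requires only $k\ge2$. Again, (4.1) gives at most $n^{1/2+o(1)}$ vertices.

In either case, pad the graph to exactly $n$ vertices. The construction takes time polynomial in $n$, which is quasi-polynomial in $N$.

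By Lemmas 4.2 and 4.3, a satisfiable formula gives $\mathrm{OPT}\le\nu$. An unsatisfiable formula gives $\mathrm{OPT}>\nu B/8$ with probability at least $15/16$. Choose $c$ so that $c\,\Lambda(n,k)\le B/8$. An algorithm that achieves this ratio with probability at least $2/3$ distinguishes the two cases with error at most $1/3+1/16<1/2$. Repetition then decides 3SAT in bounded-error randomized quasi-polynomial time. $\square$

In these instances, every hedge is either entirely free or a single edge. The lower bound therefore applies equally when hedges must be bought whole. Together with Theorem 3.1, it determines the approximation threshold of both versions up to a constant factor for $2\le k\le n$, under the assumption of Theorem 4.1.
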